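# A BOUNDARY CRITERION FOR POINTWISE STABILITY OF THIN PLATE SMOOTHING SPLINES WITH GRADED DESIGNS IN SMOOTH DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We study thin plate smoothing splines and interpolants of order $m>d/2$ in a smooth bounded domain of $\mathbb R^d$, $d\ge2$, for designs with a slowly varying local bandwidth. The Lebesgue constant is bounded above by an integral involving only the boundary values of the bandwidth. It is bounded below by the same integral, after removal of the set where a fixed kernel of the domain nearly vanishes. Under a nonconcentration condition the two bounds agree and characterize pointwise stability. For designs that follow, on the scale of the bandwidth, a density comparable to $|x-x_0|^\beta$ with $x_0$ on the boundary, stability holds exactly when $\beta<2m/(m-1)$, and we find the order of growth otherwise. Thinning at an interior point produces no such threshold.*

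## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$, and let $m>d/2$ be an integer. A *design* consists of distinct points $x_1,\dots,x_n\in\overline\Omega$, weights $w_i>0$, and a smoothing parameter $\lambda\geq0$. For data $f_i$ and $\lambda>0$, the thin plate smoothing spline $s=Sf$ solves

$$\min_s\ \sum_{i=1}^n w_i\,(s(x_i)-f_i)^2+\lambda\int_{\mathbb R^d}|\nabla^ms|^2\,dx,\tag{1.1}$$

cf. Duchon [5]. For $\lambda=0$ it is the interpolant that minimizes the integral. Its Lebesgue function and Lebesgue constant are

$$\Lambda(y)=\max_{|f|_\infty\le1}|Sf(y)|,\qquad \Lambda=\max_{y\in\overline\Omega}\Lambda(y).$$

A family of designs is *pointwise stable* if $\Lambda$ is bounded on it.

Anderssen, de Hoog and Wahlbin [2] asked which features of a nonuniform design govern $\Lambda$. For cubic splines on an interval, and $\lambda$ not too small, they proved stability under refinement or thinning of any power order toward an endpoint. We take up their question in several dimensions, where the answer turns out to be different.

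We describe a design by its local bandwidth. Put $W=\sum w_i\delta_{x_i}$. Given a continuous function $h>0$ on $\overline\Omega$, let $B(y)$ be the open ball with centre $y$ and radius $h(y)$. Fix $A\ge1$ and $0<\varepsilon\le1$. Call $x_i$ *crowded* if another design point lies at distance less than $h(x_i)/A$, and let $X_c$ be the set of crowded points. The design is *admissible*, with bandwidth $h$, if for all $x,y\in\overline\Omega$

$$h(x)\le A\,h(y)^\varepsilon\,(h(y)+|x-y|)^{1-\varepsilon},\tag{A.1}$$

$$W(B(y))>A^{-1}\lambda\,h(y)^{d-2m},\tag{A.2}$$

$$W(B(y)\cap X_c)\le A\,\lambda\,h(y)^{d-2m},\tag{A.3}$$

and $h\le h_*$, where $h_*=h_*(\Omega,m,A,\varepsilon)$ is fixed in Lemma 2.3. For $\lambda=0$, (A.2) and (A.3) say that $h$ is the local spacing of the points. For small $\lambda>0$, every design that follows a doubling density on the scale $h$ is admissible (Section 4.1). The ratio $\max h/\min h$ may be arbitrarily large, and the designs need not have a limiting distribution.

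The quantity that governs stability is

$$\Phi(y)=h(y)^m\int_\Gamma\frac{h(x)^{1-m}}{(h(y)+|x-y|)^d}\,d\sigma(x),\qquad y\in\Gamma.\tag{1.2}$$

Section 3 introduces a kernel $K(x,y)$ on $\Gamma\times\Gamma$ that depends only on $\Omega$ and $m$. For $\eta>0$, let $\Phi_\eta(y)$ be (1.2) with the integration restricted to

$$\Gamma_\eta(y)=\{x\in\Gamma\setminus\{y\}:\ |K(x,y)|\ge\eta|x-y|^{-d}\}.$$

For small $\eta$ this set contains all other boundary points within a fixed distance of $y$. Our main result, Theorem 4.1, is that every admissible design satisfies

$$c_\eta\sup_\Gamma\Phi_\eta\ \le\ \Lambda\ \le\ C\sup_\Gamma\Phi.\tag{1.3}$$

If each set $\Gamma_\eta(y)$ carries a fixed fraction of the measure $h^{1-m}d\sigma$, then $\Lambda$ is comparable to $\sup\Phi$, so boundedness of $\Phi$ is necessary and sufficient for stability. We do not claim this equivalence for designs that concentrate the measure near the zeros of $K$.

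As an example, let the design follow a density comparable to $|x-x_0|^\beta$, $\beta>-d$, in the sense of Section 4.1. If $x_0\in\Omega$, the family is stable for every $\beta$. If $x_0\in\Gamma$, then as $\lambda\to0$

$$\Lambda\asymp\begin{cases}1,&\beta<2m/(m-1),\\[2pt] \log(1/\lambda),&\beta=2m/(m-1),\\[2pt] \lambda^{-\frac{(m-1)\beta-2m}{2m(2m+\beta)}},&\beta>2m/(m-1).\end{cases}\tag{1.4}$$

For the classical thin plate spline, $m=d=2$, the threshold is $\beta=4$. We also find the sharp exponent in (A.1): all admissible families with a given $\varepsilon$ are stable if and only if $\varepsilon>1-1/m$.

The mechanism is as follows. Bounded data near a boundary point $x$ can create a normal derivative of order $m-1$ and size $h(x)^{1-m}$. Inside $\Omega$ the other data damp this disturbance. Outside there are no data, and it reaches a boundary point $y$ as an $m$th derivative, reduced only by the factor $|x-y|^{-d}$. There it causes a displacement proportional to $h(y)^m$. On an interval the exterior does not connect the two endpoints, so this effect is absent.

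Kernel estimates for univariate smoothing splines are found in Silverman [14], Nychka [13] and [2]. In several variables, Hangelbroek, Narcowich and Ward [8], following work of Matveev, bounded Lebesgue constants of kernel interpolation at quasi-uniform points of manifolds without boundary. For Sobolev kernels and quasi-uniform points in bounded domains, De Marchi and Schaback [4] proved $\Lambda=O(\sqrt n)$, and Ehring, Vogel and Haasdonk [6] proved boundedness on intervals for a class of such kernels. Johnson [10] studied the effect of the boundary on approximation orders.

The closest earlier result is that of Hangelbroek [7], from whom we take the slow growth condition (A.1). He proved stability of thin plate interpolation on graded sets, for every $\varepsilon>0$, when the data vanish in a fixed neighbourhood of $\Gamma$. Our results show what happens when that restriction is removed. The proofs use the local energies of [2], an additive Schwarz decomposition in the manner of Lions [11], and a variable-scale version of Jaffard's theorem [9] on inverses of localized matrices, which we obtain by Brandenburg's squaring argument [3].

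We use the following conventions. Constants $c,C$, and those implied by $\asymp$, depend only on $\Omega,m,A,\varepsilon$ and on indicated parameters. In the proofs we assume $\lambda>0$. An admissible design with $\lambda=0$ remains admissible for small $\lambda>0$, so that case follows by passing to the limit. Let $V$ be the space of continuous functions on $\mathbb R^d$ whose tensor $\nabla^mu$ of $m$th derivatives is square integrable. With $\mu=W/\lambda$, put

$$(u,v)=\int_{\mathbb R^d}\nabla^mu\cdot\nabla^mv,\qquad [u,v]=(u,v)+\int uv\,d\mu,$$

$$|u|_B=\|\nabla^mu\|_{L^2(B)},\qquad E(u;B)^2=|u|_B^2+\int_Bu^2\,d\mu .$$

For $B=\mathbb R^d$ we write $|u|_m$ and $E(u)$. The spline is characterized by

$$[Sf,v]=\int fv\,d\mu\qquad\text{for all }v\in V.\tag{1.5}$$

We write $NB(y)=B(y,Nh(y))$ and $U=\mathbb R^d\setminus\overline\Omega$. We fix $\varphi\in C_c^\infty(B(0,1))$ with $0\le\varphi\le1$ and $\varphi=1$ on $B(0,1/2)$.

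Section 2 bounds the influence of local data from above. Section 3 bounds the interaction between two boundary points from below. Section 4 proves (1.3) and applies it, and Section 5 treats convergence.

## 2. DECAY ESTIMATES FOR THE INFLUENCE OF LOCAL DATA

The goal of this section is Theorem 2.1, stated at its end. We first describe the rate of decay. For $x,y\in\overline\Omega$ let

$$D(x,y)=h(x)+h(y)+|x-y|,\qquad \rho(x,y)=\frac{D(x,y)^2}{h(x)h(y)},\qquad b(x)=1+\frac{\operatorname{dist}(x,\Gamma)}{h(x)},$$

and, with $L=(m+2d+1)(1+1/\varepsilon)$,

$$\rho_*(x,y)=\min\{\rho(x,y),\,b(x)b(y)\},\qquad k(x,y)=\rho(x,y)^{-d/2}\rho_*(x,y)^{-L}.$$

Thus $k$ decays quickly unless both points are close to $\Gamma$. By (A.1), $D\asymp h(y)+|x-y|$ and

$$\frac{h(x)}{h(y)}\le\frac{D(x,y)}{h(y)}\le\rho(x,y)\le C\Big(\frac{D(x,y)}{h(y)}\Big)^{1+1/\varepsilon}.\tag{2.1}$$

In particular, if $NB(x)$ meets $NB(y)$, then $\rho(x,y)\le C_N$, the two bandwidths are comparable, and $k(x,y)\ge c_N$.

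By Vitali's lemma there are finitely many $y_j\in\overline\Omega$ such that the balls $B(y_j)$ cover $\overline\Omega$ and the balls $\frac15B(y_j)$ are disjoint. We write $h_j$, $b_j$, $k_{ij}$ for values at these points. For each $N$ the balls $NB(y_j)$ have bounded overlap. By (2.1) and a comparison of volumes, at most $Cq^{2d}$ indices satisfy $\rho(x,y_j)\le q$. Hence

$$\sum_j\rho(x,y_j)^{-2d-1}\le C.\tag{2.2}$$

**LEMMA 2.1.** *Let*

$$\gamma(x,z)=\Big(\frac{h(z)}{D(x,z)}\Big)^d\Big(\frac{h(z)}{D(x,z)}+\frac1{b(z)}\Big).$$

*For $x,y,z\in\overline\Omega$, $r\ge h(x)$ and $q\ge1$,*

$$\sum_{|y_j-x|\le r}\Big(\frac{h_j}r\Big)^d\Big(\frac{h_j}r+\frac1{b_j}\Big)\le C\Big(\frac{h(x)}r\Big)^{\varepsilon/2},\tag{2.3}$$

$$\sum_{D(x,y_j)\ge qh(x)}\gamma(x,y_j)\le Cq^{-\varepsilon/2},\tag{2.4}$$

$$k(x,z)k(z,y)\le Ck(x,y)\,\big(\gamma(x,z)+\gamma(y,z)\big).\tag{2.5}$$

*Consequently,*

$$\sum_jk(x,y_j)k(y_j,y)\le Ck(x,y),\qquad \sum_jk(x,y_j)h_j^{d/2}\le Ch(x)^{d/2}.\tag{2.6}$$

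*Proof.* In (2.3) we have $h_j/r\le C(h(x)/r)^\varepsilon$ by (A.1). The disjoint balls $\frac15B(y_j)$ lie in $B(x,Cr)$, so $\sum h_j^d\le Cr^d$ and

$$\sum h_j^d\,(h_j+\operatorname{dist}(y_j,\Gamma))^{-1/2}\le C\int_{B(x,Cr)}\operatorname{dist}(z,\Gamma)^{-1/2}dz\le Cr^{d-1/2}.$$

Since $1/b_j\le b_j^{-1/2}=h_j^{1/2}(h_j+\operatorname{dist}(y_j,\Gamma))^{-1/2}$, (2.3) follows. Summing over dyadic values of $r$ gives (2.4).

For (2.5), put $\tau=h(z)/\min\{D(x,z),D(y,z)\}\le1$. The triangle inequality gives

$$\rho(x,y)\le4\tau^2\rho(x,z)\rho(z,y).\tag{2.7}$$

Also $h(x)b(x)\le D(x,z)b(z)$, so $b(x)\le\tau\rho(x,z)b(z)$, and the same holds with $y$ in place of $x$. We claim that

$$\rho_*(x,y)\le4\big(\tau+1/b(z)\big)\,\rho_*(x,z)\rho_*(z,y).$$

If both minima on the right are attained by $\rho$, use (2.7). If neither is, their product is $b(x)b(y)b(z)^2$. If exactly one is, use the bound for $b(x)$ or $b(y)$ just given. The claim and (2.7) imply (2.5).

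Finally, $k(x,z)(h(z)/h(x))^{d/2}=(h(z)/D)^d\rho_*^{-L}\le\gamma(x,z)$. Thus (2.6) follows from (2.5) and from (2.4) with $q=1$. □

For a block operator $T=(T_{ij})$ on an orthogonal sum of Hilbert spaces indexed by $j$, let $\|T\|$ be the operator norm, and put $\|T\|_k=\max_{i,j}\|T_{ij}\|/k_{ij}$.

**LEMMA 2.2.** *Suppose that $T$ is self-adjoint, that $\|T\|_k\le C_0$, and that its spectrum lies in $\{0\}\cup[1/C_0,C_0]$. Then its pseudo-inverse satisfies $\|T^\dagger\|_k\le C(C_0)$.*

*Proof.* By (2.6), $\|YZ\|_k\le C\|Y\|_k\|Z\|_k$ for all block operators $Y,Z$. We improve this for squares. Let $q\ge1$ and $p=(1+1/\varepsilon)(L+d/2)$, and consider $\sum_lY_{il}Y_{lj}$.

If $D(y_i,y_l)\le qh_i$, then $\|Y_{il}\|\le\|Y\|\le Cq^p\|Y\|k_{il}$ by (2.1). The same applies to $Y_{lj}$ if $D(y_j,y_l)\le qh_j$. For the remaining $l$ we use (2.5) and (2.4). This gives

$$\|Y^2\|_k\le C\|Y\|_k\big(q^p\|Y\|+q^{-\varepsilon/2}\|Y\|_k\big),$$

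which also holds trivially for $q<1$. Optimizing in $q$, we get $\|Y^2\|_k\le C\|Y\|_k^{2-\kappa}\|Y\|^\kappa$ with a fixed $\kappa\in(0,1)$.

If $\|Y\|\le q_0<1$, the numbers $\beta_l=\|Y^{2^l}\|_k\,q_0^{-2^l}$ therefore satisfy $\beta_{l+1}\le C\beta_l^{2-\kappa}$. Hence $\log\beta_l\le C'(2-\kappa)^l$, and $\|Y^{2^l}\|_k$ tends to zero doubly exponentially. The product $(I-Y)^{-1}=\prod_{l\ge0}(I+Y^{2^l})$ now bounds $\|(I-Y)^{-1}\|_k$ in terms of $q_0$ and $\|Y\|_k$.

After complexifying, take a fixed contour that surrounds $[1/C_0,C_0]$ but not $0$. For $\zeta$ on it, put $Z=\zeta-T$ and $Y=I-cZ^*Z$, with $c$ small. Then $\|Y\|\le q_0<1$ uniformly, and $Z^{-1}=c(I-Y)^{-1}Z^*$. The lemma follows from $T^\dagger=\frac1{2\pi i}\oint\zeta^{-1}(\zeta-T)^{-1}d\zeta$. □

We next show that local energy controls point values.

**LEMMA 2.3.** *There is $M\ge2$ such that, with $h_*=\operatorname{diam}\Omega/M$,*

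$$\sup_{NB(y)}|u|\le C_N\,h(y)^{m-d/2}E(u;NB(y))\qquad(N\ge M,\ y\in\overline\Omega,\ u\in V).$$

*Proof.* By the Sobolev and Poincaré inequalities there is a polynomial $p$ of degree less than $m$ with

$$\sup_{NB(y)}|u-p|\le C_Nh(y)^{m-d/2}|u|_{NB(y)}.$$

Let $R=Mh(y)\le\operatorname{diam}\Omega$. The set $\Omega\cap B(y,R/2)$ contains a ball of radius $cR$. It therefore contains a point $z$ with $|p(z)|\ge c\sup_{MB(y)}|p|$, where $c$ is independent of $M$.

By (A.1), $h(z)\le AM^{-\varepsilon}R$. By Markov's inequality we can fix $M$ so large that $B(z)\subset MB(y)$ and $|p|\ge|p(z)|/2$ on $B(z)$. By (A.2), some $x_i\in B(z)$ satisfies $u(x_i)^2\le Ah(z)^{2m-d}\int_{B(z)}u^2d\mu$. Since $\sup_{NB(y)}|p|\le C_N|p(x_i)|$, the lemma follows. □

In particular, $V$ is a Hilbert space under $[\cdot,\cdot]$.

We turn to the exterior. Let $V_0=\{v\in V:v=0\text{ on }\Omega\}$, let $P$ be the orthogonal projection onto $V_0$, and write $u^e=u-Pu$. Thus $u^e$ agrees with $u$ on $\overline\Omega$ and is polyharmonic in $U$. Since $[u,v]=(u,v)$ for $v\in V_0$, we have $\nabla^mPu=\Pi\nabla^mu$, where $\Pi$ is the orthogonal projection in $L^2$ onto $\nabla^mV_0$. Neither $P$ nor $\Pi$ depends on the design.

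We use the classical interior and boundary estimates for the Dirichlet problem [1] in the following form. If $w\in V_0$, $z\in\mathbb R^d$ and $r\le\operatorname{diam}\Omega$, then

$$\sup_{U\cap B(z,r/2)}\big(|\nabla^mw|+r|\nabla^{m+1}w|\big)\le C\Big(r^{-d/2}|w|_{B(z,r)}+r^m\sup_{U\cap B(z,r)}|\Delta^mw|\Big).\tag{2.8}$$

This is the scaled local $W^{2m,p}$ estimate with $p>d$; note that $m+1\le2m-1$. Lower order norms have been removed by Poincaré's inequality. Near $\Gamma$ this uses that $w$ vanishes on $\Omega$, and away from $\Gamma$ one subtracts a polynomial.

If $F\in L^2$ is a compactly supported tensor field, $z\in\overline U$ and $\operatorname{dist}(z,\operatorname{supp}F)\ge r$, it follows that

$$|\Pi F(z)|+r|\nabla\Pi F(z)|\le Cr^{-d}\|F\|_{L^1}.\tag{2.9}$$

To see this, split $F$ into finitely many pieces, so that we may assume it supported in $B(x,r/4)$ with $|x-z|\ge r$. For $H$ supported in $B(z,r/2)$, (2.8) gives $|\Pi H|\le Cr^{-d/2}\|H\|_{L^2}$ on $B(x,r/4)$. Since $\Pi$ is self-adjoint, $\|\Pi F\|_{L^2(B(z,r/2))}\le Cr^{-d/2}\|F\|_{L^1}$. A second application of (2.8) gives (2.9).

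From (2.9) we obtain, for $u\in V$ vanishing outside $NB(x)$,

$$|u|_{NB(y)}+|Pu|_{NB(y)}\le C_N\,k(x,y)\,|u|_m.\tag{2.10}$$

Indeed, if $4NB(x)$ meets $4NB(y)$, then $k(x,y)\ge c_N$. Otherwise the first term is zero, and the second is zero unless both $NB(x)$ and $NB(y)$ meet $U$. In that case $\rho_*\le(N+1)^2$, and (2.9) gives the bound $C_N(h(x)h(y))^{d/2}D^{-d}|u|_m$.

Now let $V_j=H_0^m(2B(y_j))$, with the norm $E$, and define the local residuals

$$R_j(u)=\sup\{|[u,v]|:\ v\in V_j,\ E(v)\le1\}.$$

**LEMMA 2.4.** *For $u,u'\in V_0^\perp$, $y\in\overline\Omega$ and $N\ge2$,*

$$E(u;NB(y))\le C_N\sum_jk(y,y_j)R_j(u),\tag{2.11}$$

$$|[u,u']|\le C\sum_{i,j}k_{ij}R_i(u)R_j(u').\tag{2.12}$$

*Proof.* Define $J:\bigoplus V_j\to V_0^\perp$ by $J(v_j)_j=\sum_jv_j^e$. Bounded overlap gives $\|J\|\le C$.

Choose $\varphi_j\in C_c^\infty(2B(y_j))$ with $\sum\varphi_j=1$ on $\overline\Omega$ and $|\nabla^l\varphi_j|\le Ch_j^{-l}$ for $l\le m$. For $u\in V_0^\perp$ we have $u-\sum\varphi_ju\in V_0$, so $J(\varphi_ju)_j=u$. Leibniz' rule, interpolation of intermediate derivatives and Lemma 2.3 give $E(\varphi_ju)\le CE(u;MB(y_j))$. Hence $J$ has a right inverse of norm at most $C$. The spectrum of $T=J^*J$ therefore lies in $\{0\}\cup[c,C]$, and

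$$u=JT^\dagger J^*u\qquad(u\in V_0^\perp).$$

By (2.10), $|[v_j^e,v_i^e]|=|[v_j^e,v_i]|\le Ck_{ij}E(v_j)E(v_i)$ for $v_i\in V_i$ and $v_j\in V_j$. Thus $\|T\|_k\le C$, and Lemma 2.2 gives $\|T^\dagger\|_k\le C$. The $j$th component of $J^*u$ has norm $R_j(u)$, which proves (2.12). Moreover, $u=\sum v_i^e$ with $E(v_i)\le C\sum_jk_{ij}R_j(u)$. Now (2.10) and (2.6) give (2.11). □

We apply this to $s=Sf$, where $|f|_\infty\le1$ and $f$ vanishes outside $B(x)$. Uncrowded points may carry arbitrarily large weights, so we first interpolate at them. Let

$$F=\sum f_i\,\varphi\big((\cdot-x_i)/(ch(x))\big),$$

summed over the uncrowded $x_i\in B(x)$. For small $c$ the supports are disjoint, lie in $2B(x)$, and contain no other design points. Thus $|F|\le1$ and, using (A.3),

$$|F|_m+\|f-F\|_{L^2(\mu)}\le Ch(x)^{d/2-m}.$$

By (1.5), $u=s-F^e$ belongs to $V_0^\perp$ and satisfies $[u,v]=\int(f-F)v\,d\mu-(F^e,v)$. Hence (2.10) gives $R_j(u)\le Ch(x)^{d/2-m}k(x,y_j)$. From (2.11), (2.6) and (2.10),

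$$E(u-PF;NB(y))\le C_Nh(x)^{d/2-m}k(x,y).$$

Finally, $s=(u-PF)+F$. Lemma 2.3 bounds the first term, and the second vanishes on $NB(y)$ unless $\rho(x,y)\le C_N$. We have proved the following.

**THEOREM 2.1.** *Let the design be admissible and $x,y\in\overline\Omega$. If $|f|_\infty\le1$ and $f$ vanishes outside $B(x)$, then for every $N\geq1$*

$$\sup_{NB(y)}|Sf|\le C_N\,G(y,x)\,\rho_*(x,y)^{-L},\qquad\text{where}\quad G(y,x)=\frac{h(y)^mh(x)^{d-m}}{D(x,y)^d}.$$

*Remark 2.1.* We have $G(y,x)=(h(y)/h(x))^{m-d/2}\rho^{-d/2}$. By (2.1) and (2.7),

$$G(y,x)\le C\rho(x,x')^m\rho(y,y')^m\,G(y',x').\tag{2.13}$$

Also, the integrand defining $\Phi(y)$, including the factor $h(y)^m$, is comparable to $G(y,x)h(x)^{1-d}$. □

## 3. ESTIMATING THE INTERACTION THROUGH THE EXTERIOR

We now show that the slow decay along $\Gamma$ allowed by Theorem 2.1 does occur. Let $t$ be the signed distance to $\Gamma$, positive in $U$. Let $\nu$ be the normal pointing into $U$, and let $z^*$ be a point of $\Gamma$ nearest to $z$.

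Given $\theta\in C^\infty(\Gamma)$, choose $\psi\in C_c^\infty(\mathbb R^d)$ with $\partial_\nu^l\psi=0$ on $\Gamma$ for $l\le m-2$ and $\partial_\nu^{m-1}\psi=\theta$. The function $v_\theta=\psi^e|_U$ is polyharmonic, is smooth up to $\Gamma$, and depends only on $\theta$. Let $\chi$ correspond in the same way to $\theta'$, and suppose that $\psi$ and $\chi$ have disjoint supports. Integration by parts in $U$ leaves one boundary term:

$$(\chi^e,\psi^e)=(\chi,\psi^e)=-\int_\Gamma\theta'\,\partial_\nu^mv_\theta\,d\sigma.\tag{3.1}$$

We may take for $\psi$ the function $\theta(z^*)t^{m-1}/(m-1)!$, cut off to the collar $|t|<\delta$. Then $\limsup_{\delta\to0}\|\nabla^m\psi\|_{L^1}\le C\|\theta\|_{L^1}$. At a boundary point at distance $r$ from $\operatorname{supp}\theta$, (2.9) therefore bounds $\partial_\nu^mv_\theta$ by $Cr^{-d}\|\theta\|_{L^1}$ and its tangential gradient by $Cr^{-d-1}\|\theta\|_{L^1}$. Hence

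$$\partial_\nu^mv_\theta(x)=\int_\Gamma K(x,y)\theta(y)\,d\sigma(y),\qquad x\in\Gamma\setminus\operatorname{supp}\theta,\tag{3.2}$$

with a kernel that is locally Lipschitz in $x$ off the diagonal. This is the kernel of the introduction. It is symmetric by (3.1), so it is locally Lipschitz in both variables, and

$$|K(x,y)|+|x-y|\,|\nabla K(x,y)|\le C|x-y|^{-d}.\tag{3.3}$$

For $y\in\Gamma$ and small $a>0$, define

$$\psi_{y,a}(z)=\varphi\big((z-y)/a\big)\,\big(t(z)/a\big)^{m-1}.$$

Then $|\psi_{y,a}|\le1$ and $|\nabla^l\psi_{y,a}|\le C_la^{-l}$. The boundary function $\partial_\nu^{m-1}\psi_{y,a}$ is nonnegative, with integral comparable to $a^{d-m}$. Moreover,

$$|\nabla^m\psi_{y,a}^e(z)|\le Ca^{d-m}(a+|z-y|)^{-d},\qquad z\notin\Gamma,\ |z-y|\le2\operatorname{diam}\Omega.\tag{3.4}$$

For $|z-y|\ge2a$ this follows from (2.9). For $|z-y|<2a$, apply (2.8) with $r=a$ to $w=P\psi_{y,a}$, which satisfies $|w|_m\le Ca^{d/2-m}$ and $\Delta^mw=\Delta^m\psi_{y,a}$ in $U$.

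**LEMMA 3.1.** *There are $\eta_0,r_0>0$, depending only on $\Omega$ and $m$, such that $|K(x,y)|\ge\eta_0|x-y|^{-d}$ for $0<|x-y|\le r_0$.*

*Proof.* Let $r=|x-y|$ and $a=\kappa r$, with $\kappa$ small. Let $\theta$ be the multiple of $\partial_\nu^{m-1}\psi_{y,a}$ with integral one, and put $v=v_\theta$. By (3.2) and (3.3),

$$|\partial_\nu^mv(x)-K(x,y)|\le C\kappa r^{-d}.\tag{3.5}$$

Fix $t_0$ smaller than the width of a tubular neighbourhood of $\Gamma$, assume $r\le t_0/4$, and put

$$Z(z)=t(z)^m|z-x|^{-d}\,\varphi\big((z-x)/t_0\big).$$

With $\ell(z)=\nu(x)\cdot(z-x)$, the function $\ell^m|z-x|^{-d}$ is a polynomial of degree $m-1$ times the harmonic function $\ell\,|z-x|^{-d}$. It is therefore annihilated by $\Delta^m$ away from $x$. Since $t-\ell$ is smooth and vanishes to second order at $x$, we have $|\Delta^mZ|\le C|z-x|^{1-m-d}$.

For $\delta<r/2$, the function $Z_\delta=Z\,(1-\varphi((\cdot-x)/\delta))$ on $U$, extended by zero, belongs to $V_0$. Thus $\int_U\nabla^mv\cdot\nabla^mZ_\delta=0$. Integration by parts gives

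$$m!\int_\Gamma\theta(z)|z-x|^{-d}d\sigma(z)=\int_Uv\,(-\Delta)^mZ_\delta.$$

On $B(x,\delta)$ we have $|\Delta^mZ_\delta|\le C\delta^{-m-d}$ and $|v|\le C\delta^m(|\partial_\nu^mv(x)|+o(1))$. Letting $\delta\to0$, we obtain

$$cr^{-d}\le C|\partial_\nu^mv(x)|+C\int_{U\cap B(x,t_0)}|v(z)|\,|z-x|^{1-m-d}dz.\tag{3.6}$$

Write $q=|z^*-x|$, so that $|z-x|\asymp t+q$. Taylor's formula along the normal and (3.4) give

$$|v(z)|\le t^{m-1}\theta(z^*)+C_\kappa t^m(r+q)^{-d}.$$

Since $q\asymp r$ on the support of $\theta$, the first term contributes at most $Cr^{1-d}$ to the integral in (3.6). For the second we use $(t+q)^{1-d}\le t^{-1/2}q^{3/2-d}$. Its contribution is at most

$$C_\kappa\int_0^\infty(r+q)^{-d}q^{-1/2}dq\le C_\kappa r^{1/2-d}.$$

Combining this with (3.5) gives $c\le Cr^d|K(x,y)|+C\kappa+C_\kappa r^{1/2}$. Choose first $\kappa$ and then $r_0$ small. □

The next lemma transfers this information to the spline. Write $\psi_z=\psi_{z,Nh(z)}$.

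**LEMMA 3.2.** *For each $\eta>0$ there is $N=N(\eta)$ with the following property. If $y\in\Gamma$, $x\in\Gamma_\eta(y)$ and $N^2\max\{h(x),h(y)\}\le|x-y|$, then*

$$|(S\psi_x,\psi_y)|\ge c_\eta\,h(y)^{d-2m}\,G(y,x).$$

*Proof.* Until the last step, constants are independent of $N$. Put $r=|x-y|$, $a=Nh(y)$ and $a'=Nh(x)$, so that $a,a'\le r/N$. For $z=x,y$, the function $e_z=\psi_z^e-S\psi_z$ belongs to $V_0^\perp$, and by (1.5)

$$[e_z,v]=(\psi_z^e,v)\qquad(v\in V).\tag{3.7}$$

Since $S\psi_x\in V_0^\perp$, it follows that

$$(S\psi_x,\psi_y)=(S\psi_x,\psi_y^e)=(\psi_x^e,\psi_y^e)-[e_x,e_y].\tag{3.8}$$

By (3.1)–(3.3), for large $N$,

$$|(\psi_x^e,\psi_y^e)|\ge c\,(\eta-C/N)\,(aa')^{d-m}r^{-d}.\tag{3.9}$$

To estimate the last term in (3.8), put

$$r_j=a+|y_j-y|,\qquad \alpha_j=\Big(\frac{h_j}{r_j}\Big)^d\Big(\frac{h_j}{r_j}+\frac1{b_j}\Big).$$

By (A.1), $h_j\le AN^{-\varepsilon}r_j\le r_j/4$ for large $N$. Dyadic summation of (2.3) gives $\sum\alpha_j\le CN^{-\varepsilon/2}$. We claim that

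$$R_j(e_y)\le Ca^{d-m}h_j^{-d/2}\alpha_j.\tag{3.10}$$

If $2B(y_j)\not\subset\Omega$, then $b_j\le3$, and (3.10) follows from (3.7) and (3.4). If $2B(y_j)\subset\Omega$, then $(\psi_y^e,v)=\int v\,(-\Delta)^m\psi_y$ for $v\in V_j$. This vanishes unless $r_j\le4a$, and by Poincaré's inequality it is at most $Ca^{-2m}h_j^{m+d/2}|v|_m$ in absolute value. This proves (3.10).

Define $r_j'$ and $\alpha_j'$ in the same way from $x$ and $a'$. By (2.12),

$$|[e_x,e_y]|\le C(aa')^{d-m}\sum_{i,j}\alpha_i\,\alpha_j'\,k_{ij}\,(h_ih_j)^{-d/2}.$$

For each pair $i,j$, at least one of $|y_i-y_j|$, $r_j'$ and $r_i$ is at least $r/3$.

In the first case $k_{ij}(h_ih_j)^{-d/2}\le Cr^{-d}$, and we sum $\alpha_i\alpha_j'$. In the second case $\alpha_j'\le Ch_j^dr^{-d}$; we sum over $j$ by the second inequality in (2.6), and then sum $\alpha_i$. The third case is symmetric to the second. Altogether,

$$|[e_x,e_y]|\le CN^{-\varepsilon/2}(aa')^{d-m}r^{-d}.$$

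For $N=N(\eta)$ large, this is at most half of the right side of (3.9). Since $D(x,y)\asymp r$, the lemma follows. □

Lemma 3.2 will produce large values of a spline in a ball centred on $\Gamma$. We must exclude the possibility that these occur only outside $\Omega$.

**LEMMA 3.3.** *Given $N\ge1$ and $\delta>0$, every admissible design satisfies, for all data and all $y\in\Gamma$,*

$$\sup_{NB(y)}|Sf|\le\delta\sup_{4NB(y)}|Sf|+C_{N,\delta}\Big(\sup_\Omega|Sf|+|f|_\infty\Big).$$

*Proof.* Otherwise there is a sequence of designs, points and data for which $s=Sf$ satisfies

$$\sup_{NB(y)}|s|=1,\qquad\sup_{4NB(y)}|s|\le1/\delta,\qquad\sup_\Omega|s|+|f|_\infty\to0.$$

Put $\tilde s(\xi)=s(y+Nh(y)\xi)$. By (1.5), $(-\Delta)^ms=(f-s)\mu$. Hence $(-\Delta)^m\tilde s$ is the image of the measure $(Nh(y))^{2m-d}(f-s)\mu$ under the change of variables.

Consider its restriction to $B(0,3)$. By (A.3), the part carried by crowded points tends to zero in total variation. Each remaining point lies at distance at least $c_N$ from all other rescaled design points. The number of these points is thus bounded. Testing with a bump function around each shows that their masses are bounded by $C_N/\delta$. Along a subsequence, the points and the masses converge.

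The fundamental solution of $\Delta^m$ is continuous, since $2m>d$. The potentials of the restricted measures therefore converge uniformly on $B(0,3)$ to a finite combination of its translates. The differences between $\tilde s$ and these potentials are polyharmonic and uniformly bounded. So a further subsequence of $\tilde s$ converges locally uniformly in $B(0,3)$, to a continuous function that is real analytic outside a finite set.

The limit vanishes on a ball, because $\Omega\cap B(y)$ contains a ball of radius $ch(y)$. Since $d\ge2$, removing finitely many points does not disconnect $B(0,3)$, and the limit vanishes identically. This contradicts $\sup_{B(0,1)}|\tilde s|=1$. □

## 4. APPLICATIONS TO POINTWISE STABILITY

We can now prove the main result.

**THEOREM 4.1.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded $C^\infty$ domain, let $m>d/2$, and let the design be admissible.*

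(i) *For $y\in\overline\Omega$ we have $\Lambda(y)\le C\big(1+\Phi(y^*)/b(y)\big)$. In particular, $\Lambda\le C\sup_\Gamma\Phi$.*

(ii) *For every $\eta>0$ we have $\Lambda\ge c_\eta\sup_\Gamma\Phi_\eta$. In particular, with $r_0$ from Lemma 3.1,*

$$\Lambda\ge c\,\sup_{y\in\Gamma}\ h(y)^m\int_{\Gamma\cap B(y,r_0)}\frac{h(x)^{1-m}\,d\sigma(x)}{(h(y)+|x-y|)^d}.\tag{4.1}$$

(iii) *Suppose also that, for some $\eta,c_0>0$,*

$$\int_{\Gamma_\eta(y)}h^{1-m}d\sigma\ge c_0\int_\Gamma h^{1-m}d\sigma\qquad\text{for all }y\in\Gamma.\tag{4.2}$$

*Then $\Lambda\asymp\sup_\Gamma\Phi$, with constants depending also on $\eta$ and $c_0$.*

*Proof.* (i) Split the data into pieces supported in the balls $B(y_j)$. By Theorem 2.1,

$$\Lambda(y)\le C\sum_jG(y,y_j)\rho(y,y_j)^{-L}+C\sum_jG(y,y_j)\,(b(y)b_j)^{-L}.$$

Since $G\le\rho^m$, the first sum is bounded by (2.2).

For the second, (2.1) gives $\rho(z,z^*)\le Cb(z)^{1+1/\varepsilon}$ for all $z\in\overline\Omega$. By (2.7), also $\rho(y_j,x)\le Cb_j^{1+1/\varepsilon}$ for $x\in\Gamma\cap B(y_j^*)$. The integral of $h^{1-d}$ over this set is comparable to one. By (2.13) and the choice of $L$,

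$$G(y,y_j)(b(y)b_j)^{-L}\le\frac C{b(y)}\int_\Gamma G(y^*,x)\,\rho(y_j,x)^{-2d-1}h(x)^{1-d}d\sigma(x).$$

Summing over $j$ by (2.2) gives $C\Phi(y^*)/b(y)$. The last assertion of (i) follows because $\Phi\ge c$ on $\Gamma$.

(ii) Fix $y\in\Gamma$, and let $N$ be as in Lemma 3.2. Constants may now depend on $\eta$. By (2.1) there is $Q$ such that $\rho(x,y)>Q$ implies $N^2\max\{h(x),h(y)\}\le|x-y|$. The points with $\rho(x,y)\le Q$ contribute at most $C$ to $\Phi_\eta(y)$.

Among the remaining points of $\Gamma_\eta(y)$, choose finitely many $z_l$ such that the balls $NB(z_l)$ are disjoint and the balls $5NB(z_l)$ cover all these points. By Remark 2.1,

$$\Phi_\eta(y)\le C(1+\Theta),\qquad\text{where}\quad\Theta=\sum_lG(y,z_l).$$

Take as data the values of $f=\sum_l\pm\psi_{z_l}$, where the $l$th sign is that of $(S\psi_{z_l},\psi_y)$. Then $|f|\le1$, and Lemma 3.2 gives

$$c\,h(y)^{d-2m}\Theta\le(Sf,\psi_y)=\int Sf\,(-\Delta)^m\psi_y\le Ch(y)^{d-2m}\sup_{NB(y)}|Sf|.$$

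On the other hand, each $NB(z_l)$ meets a bounded number of the balls $B(y_j)$. Theorem 2.1 and (2.13) therefore give $\sup_{4NB(y)}|Sf|\le C\Theta$. Lemma 3.3, with $\delta$ small enough to absorb this term, yields $\Theta\le C(1+\sup_\Omega|Sf|)$. Hence

$$\Phi_\eta(y)\le C\Big(1+\sup_\Omega|Sf|\Big).\tag{4.3}$$

Since $S$ reproduces constants, $\Lambda\ge1$, and (ii) follows. For (4.1), take $\eta=\eta_0$.

(iii) We may assume $\eta\le\eta_0$. The points with $|x-y|\le r_0$ contribute at most $\Phi_\eta(y)$ to $\Phi(y)$. The others contribute at most $r_0^{-d}h(y)^m\int_\Gamma h^{1-m}d\sigma$, which is at most $C\Phi_\eta(y)$ by (4.2). □

*Remark 4.1.* By Lemma 3.1, condition (4.2) holds if every boundary ball of radius $r_0$ carries a fixed fraction of $h^{1-m}d\sigma$.

It also holds, uniformly in a family, if $\Gamma$ is connected and real analytic and the functions $h^{1-m}/\int_\Gamma h^{1-m}d\sigma$ are uniformly integrable. To see this, let $\theta$ tend to the point mass at $y$ in (3.2). This shows that, away from $y$, $K(\cdot,y)$ is locally the $m$th normal derivative of a polyharmonic function with zero Dirichlet data. It is therefore analytic on the connected set $\Gamma\setminus\{y\}$, by [12]. By Lemma 3.1 its zero set has measure zero. The upper semicontinuous functions $y\mapsto\sigma\{x:|x-y|^d|K(x,y)|\le\eta\}$ thus decrease to zero with $\eta$, and by Dini's theorem they do so uniformly. □

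### 4.1. Designs that follow a doubling density

Let $\omega$ be a probability density on $\Omega$, and write $\omega(B)=\int_{B\cap\Omega}\omega$. Assume that $\omega(B(y,2r))\le2^p\omega(B(y,r))$ for some $p$ and all $y\in\overline\Omega$, $r>0$. Define $h$ by

$$\omega\big(B(y,h(y))\big)\,h(y)^{2m-d}=\lambda.$$

We say that a family of designs *follows* $\omega$ if, with a fixed $C_1$,

$$C_1^{-1}\omega(B(y))\le W(B(y))\le C_1\,\omega(B(y)),\qquad y\in\overline\Omega.$$

For $w_i=1/n$ this is a condition on the fraction of points in each $B(y)$, as for the almost-regular meshes of [2, Section 4.1]. Nothing is assumed about smaller balls. Constants in the examples may depend on $\omega$ and $C_1$.

Such designs are admissible for small $\lambda$. Conditions (A.2) and (A.3) are immediate, and $\max h\to0$ as $\lambda\to0$. For (A.1), put $q=2m-d$ and $R=h(y)+|x-y|$. Since $B(y)\subset B(x,R)$,

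$$\omega(B(x,R))R^q\ge\lambda\,(R/h(y))^q\ge\lambda.$$

Thus $h(x)\le R$, and doubling bounds the left side by $C\lambda(R/h(x))^{p+q}$. This gives (A.1) with $\varepsilon=q/(p+q)$.

If $\max_\Gamma h\le C\min_\Gamma h$, then $\Phi\asymp1$. Theorem 4.1 therefore gives stability for every doubling density that is bounded above and away from zero near $\Gamma$, however singular it is inside. It also gives stability for $\omega\asymp\operatorname{dist}(x,\Gamma)^\beta$ with any $\beta>-1$. So thinning evenly toward the whole boundary is harmless.

### 4.2. Designs refined or thinned toward one boundary point

**COROLLARY 4.1.** *Let $x_0\in\Gamma$ and $\beta>-d$. Designs that follow a density $\omega\asymp|x-x_0|^\beta$ satisfy (1.4) as $\lambda\to0$.*

*Proof.* For $r\le\operatorname{diam}\Omega$ we have $\omega(B(y,r))\asymp r^d(r+|y-x_0|)^\beta$, so $\omega$ is doubling. With $h_0=\lambda^{1/(2m+\beta)}$, $\tau=\beta/(2m)$ and $g(y)=h_0+|y-x_0|$,

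$$h(y)\asymp h_0\,\big(g(y)/h_0\big)^{-\tau}\le g(y).\tag{4.4}$$

Put $p=(m-1)\tau$. Then

$$\Phi(y)\asymp h(y)\int_\Gamma\Big(\frac{g(x)}{g(y)}\Big)^p\frac{d\sigma(x)}{(h(y)+|x-y|)^d}.$$

Suppose first that $\beta<0$, so that $-(d-1)<p<0$. The points with $g(x)\ge g(y)/2$ contribute at most $C$. The others satisfy $|x-y|\ge g(y)/2$ and contribute at most $Ch(y)/g(y)\le C$.

Now let $\beta\ge0$. The points with $|x-y|\le g(y)$ contribute at most $C$. The others satisfy $g(x)\le2|x-y|$, and $h(y)g(y)^{-p}\le Ch_0^{1-p}$. Hence

$$\Phi(y)\le C+Ch_0^{1-p}\int_{h_0}^{\operatorname{diam}\Omega}r^{p-2}dr.$$

Conversely, (4.1) with $y=x_0$ gives

$$\Lambda\ge c\,h_0^{1-p}\int_{h_0}^{r_0}r^{p-2}dr.\tag{4.5}$$

Thus $\Lambda$ has order $1$, $\log(1/h_0)$ or $h_0^{1-p}$, according as $p<1$, $p=1$ or $p>1$. This is (1.4). □

### 4.3. The sharp slow growth exponent

**COROLLARY 4.2.** *If $\varepsilon>1-1/m$, then $\Lambda\le C$ for all admissible designs. If $\varepsilon\le1-1/m$, there is a family of interpolation designs, admissible with a fixed $A$, for which $\Lambda$ is unbounded.*

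*Proof.* Put $\tau=(1-\varepsilon)/\varepsilon$ and $p=(m-1)\tau$, so that $p<1$ exactly when $\varepsilon>1-1/m$. By (A.1), $h(y)/h(x)\le C(D/h(y))^\tau$. If $p<1$, this gives

$$\Phi(y)\le Ch(y)^{1-p}\int_\Gamma(h(y)+|x-y|)^{p-d}d\sigma(x)\le C.$$

If $p\ge1$, fix $x_0\in\Gamma$ and a small $h_0$, and define $h=h_0(g/h_0)^{-\tau}$ as in (4.4). Since $h\le g$, we have $h(x)/h(y)\le(1+|x-y|/h(x))^\tau$. Treating $|x-y|\le h(x)$ and $|x-y|>h(x)$ separately, we obtain (A.1) with a constant independent of $h_0$.

By Vitali's lemma, choose design points such that the balls $cB(x_i)$ cover $\overline\Omega$ and the balls $\frac c5B(x_i)$ are disjoint. For small fixed $c$ and large fixed $A$, (A.2) and (A.3) hold with $\lambda=0$. Now (4.5) shows that $\Lambda\to\infty$ as $h_0\to0$. □

## 5. APPLICATIONS TO POINTWISE CONVERGENCE

Let the data be exact values of a function $f$. For smooth $f$, the splines converge at a local rate whether or not the family is stable.

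Indeed, let $f\in C^{2m}(\overline\Omega)$, and extend it with compact support and comparable norm. By (2.8), $|\nabla^mf^e|\le C\|f\|_{C^{2m}}$ on all the balls $2B(y_j)$. As in (3.7), $e=f^e-Sf$ belongs to $V_0^\perp$ and satisfies $[e,v]=(f^e,v)$. Hence $R_j(e)\le Ch_j^{d/2}\|f\|_{C^{2m}}$. Lemma 2.3, (2.11) and (2.6) now give, for every admissible design,

$$|f(y)-Sf(y)|\le C\,h(y)^m\,\|f\|_{C^{2m}},\qquad y\in\overline\Omega.\tag{5.1}$$

For less regular functions, convergence is decided by the boundary integral.

**COROLLARY 5.1.** *Consider a sequence of admissible designs, with fixed $A$ and $\varepsilon$, such that $\max h\to0$. If $\sup_\Gamma\Phi$ is bounded, then $Sf\to f$ uniformly on $\overline\Omega$ for every $f\in C(\overline\Omega)$. If $\sup_\Gamma\Phi_\eta$ is unbounded for some $\eta>0$, then $\sup_\Omega|Sf|$ is unbounded for some $f\in C(\overline\Omega)$. When (4.2) holds with fixed constants, these are the only two possibilities.*

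*Proof.* The first assertion follows from Theorem 4.1(i), (5.1) and the density of smooth functions. The second follows from Theorem 4.1(ii) and the uniform boundedness principle. The last follows from the proof of Theorem 4.1(iii). □

Beyond the threshold of Corollary 4.1, divergence also occurs for Hölder continuous functions.

**COROLLARY 5.2.** *In the setting of Corollary 4.1, let $\beta>2m/(m-1)$ and*

$$0<\alpha<\frac{(m-1)\beta-2m}{\beta+2m}.$$

*For every sequence of such designs with $\lambda\to0$, there is $f\in C^\alpha(\overline\Omega)$ for which $\sup_\Omega|Sf|$ is unbounded.*

*Proof.* Take $y=x_0$ and $\eta=\eta_0$ in the proof of Theorem 4.1(ii). The function $f$ constructed there is a sum of bumps with disjoint supports, each of radius at least $\min h\asymp\lambda^{1/(2m)}$. Hence $\|f\|_{C^\alpha}\le C\lambda^{-\alpha/(2m)}$. By (4.3), $\sup_\Omega|Sf|$ is at least of the order in the last line of (1.4). The norms of $S:C^\alpha(\overline\Omega)\to C(\overline\Omega)$ are therefore unbounded, and the uniform boundedness principle applies. □

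For $m=d=2$ the condition reads $\alpha<(\beta-4)/(\beta+4)$. So for every $\alpha<1$, power thinning at a single boundary point can make the thin plate smoothing splines of a $C^\alpha$ function diverge, even with exact data.

## REFERENCES

[1] S. AGMON, A. DOUGLIS and L. NIRENBERG, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I, Comm. Pure Appl. Math. 12, 1959, 623-727.

[2] R. S. ANDERSSEN, F. R. DE HOOG and L. B. WAHLBIN, On pointwise stability of cubic smoothing splines with nonuniform sampling points, RAIRO Modél. Math. Anal. Numér. 25, 1991, 671-692.

[3] L. H. BRANDENBURG, On identifying the maximal ideals in Banach algebras, J. Math. Anal. Appl. 50, 1975, 489-510.

[4] S. DE MARCHI and R. SCHABACK, Stability of kernel-based interpolation, Adv. Comput. Math. 32, 2010, 155-161.

[5] J. DUCHON, Splines minimizing rotation-invariant semi-norms in Sobolev spaces, Lecture Notes in Math. 571, Springer, 1977, 85-100.

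[6] T. EHRING, M.-P. VOGEL and B. HAASDONK, Escaping the native space of Sobolev kernels by interpolation, arXiv:2512.07262.

[7] T. HANGELBROEK, The penalized Lebesgue constant for surface spline interpolation, Proc. Amer. Math. Soc. 140, 2012, 173-187; arXiv:0911.1815.

[8] T. HANGELBROEK, F. J. NARCOWICH and J. D. WARD, Kernel approximation on manifolds I: bounding the Lebesgue constant, SIAM J. Math. Anal. 42, 2010, 1732-1760.

[9] S. JAFFARD, Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications, Ann. Inst. H. Poincaré Anal. Non Linéaire 7, 1990, 461-476.

[10] M. J. JOHNSON, The $L_2$-approximation order of surface spline interpolation, Math. Comp. 70, 2001, 719-737.

[11] P.-L. LIONS, On the Schwarz alternating method I, in First International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, 1988, 1-42.

[12] C. B. MORREY and L. NIRENBERG, On the analyticity of the solutions of linear elliptic systems of partial differential equations, Comm. Pure Appl. Math. 10, 1957, 271-290.

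[13] D. NYCHKA, Splines as local smoothers, Ann. Statist. 23, 1995, 1175-1197.

[14] B. W. SILVERMAN, Spline smoothing: the equivalent variable kernel method, Ann. Statist. 12, 1984, 898-916.
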